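# Constant-Factor Revenue from One Sample for Regular Bidders under Bounded Correlation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

When bidders' values are drawn independently from unknown, non-identical regular distributions, one sample per bidder is known to yield a constant fraction of the optimal revenue if the feasible sets of winners form a matroid. The auction behind this result, VCG with sampled reserves, can lose an unbounded factor under very simple non-matroid constraints.

We show that the matroid assumption can be replaced by a much weaker one. For every downward-closed environment with correlation gap at most $\kappa$, there is a randomized truthful auction that uses one sample per bidder and earns an $\Omega(1/\log 2\kappa)$ fraction of the optimal revenue. This holds for all independent regular values (atomless, with finite means) and does not depend on the number of bidders. The fraction is thus constant for knapsacks, interval scheduling, matchings, and intersections of a fixed number of matroids. One component of the auction comes from a minimax argument; an explicit variant earns an $\Omega(\kappa^{-5})$ fraction. Both guarantees also hold if the seller knows only the medians, or only a partition of the bidders into identically distributed classes of size at least two.

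## 1 Introduction

The revenue-optimal auction of Myerson (1981) is built from the bidders' value distributions, and a central question is how little of this information a seller really needs. Dhangwatnotai et al. (2015) showed that one sample per bidder, used as a reserve price in the VCG auction, gives a constant fraction of the optimal revenue in two cases. Either the distributions are regular and the feasible sets form a matroid, or the distributions have monotone hazard rate and the feasible sets are merely downward closed. Fu et al. (2015) showed that, for regular distributions and a single item, randomly inflating and shading prices improves the constants. This paper uses randomization for regular bidders outside matroids, where VCG with sampled reserves has no constant guarantee to improve.

The obstacle goes back to Hartline and Roughgarden (2009). Suppose the seller can serve either one large bidder or any subset of $n$ small ones. A small bidder's value exceeds $t$ with probability $(1+t)^{-1-\epsilon}$, so it has mean $1/\epsilon$ but yields revenue at most $1$. The large bidder's value is uniform on $[0,n/(2\epsilon)]$ and yields revenue $n/(8\epsilon)$. As $n$ grows, VCG almost always chooses the small bidders, and no reserve applied afterwards repairs that choice. Moreover, a single sample says almost nothing about the tail of a distribution, which is where this misleading welfare comes from.

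Our guarantee is in terms of the *correlation gap* $\kappa$ of the environment. It measures how much weight is lost when a lottery over feasible sets is replaced by independent draws with the same marginals. We prove that one sample per bidder gives an $O(\log 2\kappa)$ approximation for independent regular bidders in every downward-closed environment (Theorem 8).

The environment above has $\kappa\le2$. The gap is also constant for knapsacks and interval scheduling. It is $O(k)$ for intersections of $k$ matroids, for $k$-independence systems, and for packing constraints in which each bidder uses at most $k$ resources (Yan, 2011; Chekuri et al., 2014). For these we lose a factor $O(\log 2k)$.

The auction has three ingredients.

1. **Caps.** We learn a cap for each bid by running auctions on small random groups of bidders and inflating the resulting thresholds. Bidders rarely exceed their caps, and capping removes most of the misleading welfare. Early rounds need only coarse accuracy and use tiny groups, so all rounds together consume a small constant fraction of the bidders.
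2. **A lottery.** We run VCG on the capped bids as though $\operatorname{poly}(\kappa)$ copies of the supply were available, and scale the allocation down. Either this earns enough, or an additional copy of the supply is worth little. In the second case we can truthfully screen out bidders so that the survivors carry a constant share of the optimal revenue, and could pay only $\operatorname{poly}(\kappa)$ times the optimum even with unlimited supply.
3. **A clock.** On the survivors we run an ascending auction. After a short initial stage, each phase roughly halves the remaining revenue potential, so only $O(\log 2\kappa)$ phases matter.

The first two ingredients lead to an explicit $O(\kappa^5)$ approximation (Theorem 6). The third is the solution of a finite zero-sum game, and we do not claim that it can be computed efficiently. Our constants are large. We do not show that any dependence on $\kappa$ is necessary, and whether one constant works for all downward-closed environments remains open.

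### Related Literature

Prior-independent revenue guarantees begin with Bulow and Klemperer (1996). Beyond matroids, constant factors from limited information have relied on light tails or on symmetry. Cole and Rao (2015) treat $\alpha$-strongly regular distributions, with a factor that diverges in the regular limit $\alpha\to0$. Hartline and Yan (2011) and Ha and Hartline (2013) treat a priori identical bidders. The revenue guarantees that Azar et al. (2014) derive from prophet inequalities assume identical regular distributions or monotone hazard rates. For non-identical regular bidders in downward-closed environments, Devanur et al. (2016) approach the optimal revenue with a number of samples polynomial in $n$; see also Chen et al. (2022). Auctions that know only a statistic such as the median were studied by Azar et al. (2013), and Fu et al. (2015) ask whether randomization helps there. Corollary 9 gives a randomized auction of this kind, though no separation from all deterministic ones.

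We borrow several tools. Yan (2011) brought the correlation gap of Agrawal et al. (2012) into auction theory with known priors, and its duality with contention resolution is due to Chekuri et al. (2014). Scaling down a fractional VCG allocation is the method of Lavi and Swamy (2011). Learning from discarded bidders goes back to Goldberg et al. (2006). Assadi and Singla (2019) and Rubinstein and Singla (2026) learn over several rounds of random groups, with welfare as the objective, and Azar et al. (2014) compute a bidder's threshold against a sampled profile. The clock combines posterior sampling with the minimax view of prior independence (see Hartline et al., 2020).

## 2 Preliminaries

**Downward-Closed Environments.** The feasible sets of winners form a family of subsets of $[n]$ that is closed under taking subsets and contains every singleton. Let $K\subseteq[0,1]^n$ be the convex hull of their indicator vectors, and let
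$$f(w)=\max_{x\in K}w\cdot x .$$
The set $K$ is closed under decreasing coordinates within $\mathbb R^n_+$. On $\mathbb R_+^n$ the function $f$ is monotone, convex and subadditive, and $\max_iw_i\le f(w)\le\sum_iw_i$. If each coordinate of $w$ is kept with probability at least $\alpha$ and otherwise set to zero, the expected value of $f$ is at least $\alpha f(w)$. We call this *thinning*.

For $y\in K$, let $S(y)$ contain each $i$ independently with probability $y_i$. The environment has *correlation gap at most* $\kappa\ge1$ if
$$w\cdot y\le\kappa\,\mathbf E f(w\mathbf 1_{S(y)})\qquad\text{for all }y\in K,\ w\in\mathbb R^n_+ .$$
Products of vectors are taken coordinatewise. The seller knows the environment and $\kappa$.

**Revenue Curves.** Values $v_i\ge0$ are independent, with atomless distributions of finite mean. Write $q_i(t)=\Pr[v_i\ge t]$, so that $q_i(v_i)$ is uniform on $[0,1]$. The revenue curve is $R_i(u)=u\cdot\sup\{t:q_i(t)\ge u\}$, with $R_i(0)=0$. We assume *regularity*: each $R_i$ is concave. The positive part of the virtual value is $\phi_i=\max\{R_i'(q_i(v_i)),0\}\le v_i$. By Myerson (1981), the optimal revenue of a Bayesian incentive compatible, individually rational auction is
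$$\mathrm{OPT}=\mathbf E f(\phi).$$
The best revenue from bidder $i$ at a price of at least $t$ is
$$\rho_i(t)=\sup_{p\ge t}p\,q_i(p)=\max_{u\le q_i(t)}R_i(u)=\mathbf E[\phi_i;\,v_i\ge t],$$
where $\mathbf E[X;A]$ means $\mathbf E[X\mathbf 1_A]$.

**Single-Sample Auctions.** The seller sees one independent sample $s_i$ from each bidder's distribution. An auction is *truthful* if, for all samples and all bids of the others, bidding one's value maximizes expected utility over the auction's coins, losers pay nothing, and winners pay at most their bids.

The following lemma collects the single-bidder facts we need. Part (ii) slightly extends the lemma of Dhangwatnotai et al. (2015), and (iii) is in the spirit of the quantile bounds for inflated prices in Fu et al. (2015).

**Lemma 1.** *Fix a regular distribution, $t,c\ge0$ and $\Lambda\ge1$.*

*(i) $t\,q(t)\ge(1-q(t))\rho(t)$, and $\rho(t)\le\rho(c)+c\,q(t)$.*

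*Let $v,s$ be independent draws and $p=\max\{t,s\}$. Let $A=\{s\in I\}$, where $I$ is an interval containing $(t,\infty)$. Then*

*(ii) $\mathbf E[p\,q(p);A]\ge\frac12\Pr[A]\,\rho(t)$;*

*(iii) $\mathbf E[q(\Lambda p);A]\le2\Lambda^{-1/2}\Pr[A]\,q(t)$;*

*(iv) $\mathbf E[\min\{v,\Lambda p\};A,\ v\ge t]\le(3+\ln\Lambda)\Pr[A]\,\rho(t)$.*

**Reference Prices.** Put $B=\kappa\cdot\mathrm{OPT}$. The analysis, but not the auction, uses prices that clear the market in expectation.

**Lemma 2.** *There is $c\in\mathbb R_+^n$ such that $(q_i(c_i))_i\in K$ and $f(c)\le\sum_i\rho_i(c_i)\le B$.*

Both lemmas are proved in Appendix A. We will often use that $c\cdot g\le\lambda B$ whenever $g\in\lambda K$.

Throughout, $Q$ is the least power of two with $Q\ge2^{12}\kappa$. Thus $B/Q\le2^{-12}\,\mathrm{OPT}$.

## 3 Learning Caps from Inflated Thresholds

For $\lambda\ge1$, let $P_\lambda=\lambda K\cap[0,1]^n$, the fractional allocations available with $\lambda$ copies of the supply. For weights $a\ge0$, let $x^\lambda(a)$ maximize $a\cdot x$ over $P_\lambda$, with ties broken by least Euclidean norm. By the usual exchange argument, $x_i^\lambda$ is nondecreasing in $a_i$, and it tends to $1$ as $a_i\to\infty$. Bidder $i$'s *threshold against $a_{-i}$* is
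$$\tau_i=\inf\{t\ge0:\ x_i^\lambda(t,a_{-i})>\zeta_i\},$$
where $\zeta_i$ is a fresh uniform number in $[0,1)$.

**Definition 1.** The *cap-learning procedure* maintains a set $N$ of remaining bidders and a cap $z_i$ for each of them. Write $\hat v_i=\min\{v_i,z_i\}$. Let $\beta_1$ be the least power of two with $\beta_1\ge2nQ$. Start with $N=[n]$ and $z_i=\beta_1^6s_i$. For $\beta=\beta_1,\beta_1/2,\dots,2Q$:

1. Put each $i\in N$ in a test group $G$ independently with probability $1/\beta$. Let $a_i=\hat v_i$ on $G$, and $a_i=0$ elsewhere.
2. For each $i\in N\setminus G$, compute her threshold $\tau_i$ against $a_{-i}$ with $\lambda=2\kappa$. Replace $z_i$ by $\min\{z_i,\ \beta^6\max\{\tau_i,s_i\}\}$.
3. Remove $G$ from $N$. Its members are never served.

No cap depends on the bid of a remaining bidder. We measure the caps by their *excess* $U$ and their *load* $\ell\in\mathbb R^n_+$:
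$$U=\mathbf E\sum_{i\in N}(\hat v_i-c_i)^+,\qquad \ell_i=\mathbf E[q_i(z_i);\,i\in N].$$
Small excess says that the caps are not too high, and small load says that they are not too low.

**Theorem 3.** *For independent regular bidders and correlation gap at most $\kappa$, the procedure ends with $U\le Q^3B$ and $\ell\in\frac1{8Q}K$. The final set $N$ is independent of the values and samples, and contains each bidder with probability at least $1/2$.*

The proof rests on the fact that $2\kappa$ copies of the supply can serve almost all of a sufficiently sparse random set. We prove this in Appendix B.

**Lemma 4.** *Let $y\in K$, $0<\delta<1$ and $T=S(\delta y)$. There is a map $T\mapsto\bar x(T)\in P_{2\kappa}$ such that $\mathbf E[1-\bar x_i(T)\mid i\in T]\le4\kappa\delta$ whenever $y_i>0$.*

We also need to know how a remaining bidder's own sample affects her prospects. Suppose $a_{-i}$ is formed from capped bids of other bidders. Let
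$$A_i=\{x_i^\lambda(z_i,a_{-i})>\zeta_i\},\qquad E_i=\{x_i^\lambda(\hat v_i,a_{-i})>\zeta_i\}.$$
These are the events that $i$ would win at her cap and at her capped bid. We regard both as including the condition $i\in N$.

**Lemma 5.** *Condition on everything except $(v_i,s_i)$, and suppose $i\in N$. Then $\tau_i$ is a constant, $A_i$ satisfies the hypothesis of Lemma 1 with $t=\tau_i$, and $E_i=A_i\cap\{v_i\ge\tau_i\}$ almost surely.*

*Proof.* Bidder $i$ was in no earlier test group, so $a_{-i}$ and all of her thresholds are unaffected by $(v_i,s_i)$. Her cap is a nondecreasing function of $s_i$ and is at least $s_i$. Hence $A_i$ is increasing in $s_i$ and holds when $s_i>\tau_i$. The last claim follows from the monotonicity of $x^\lambda_i$ and from $\Pr[v_i=\tau_i]=0$. ∎

*Proof of Theorem 3.* The probability of ever being tested is at most $\sum_\beta1/\beta\le1/Q$. We show by induction that $U\le\beta^3B$ at the start of round $\beta$, and we track the load along the way.

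Initially, Lemma 1(iv) with $t=c_i$ gives $U\le(3+6\ln\beta_1)B\le\beta_1^3B$. Lemma 1(iii) with $t=0$ gives $\ell_i\le2/\beta_1^3$. Since $(1/n,\dots,1/n)\in K$, the initial load lies in $\frac1{16Q}K$.

Now consider round $\beta$, and let $x=x^{2\kappa}(a)$. For the analysis, define $\tau_i,A_i,E_i$ for all $i\in N$, including those in $G$. The coin that decides whether $i\in G$ is independent of these and of $\hat v_i$.

*Excess of bidders who would lose.* Let $e_i=(a_i-c_i)^+$ and $T=\{i\in G:v_i\ge c_i\}$. Given the samples and the earlier rounds, $T$ is distributed as in Lemma 4, with $\delta=1/\beta$ and $y_i=q_i(c_i)\mathbf 1_{i\in N}$. By the optimality of $x$,
$$e\cdot\bar x(T)\le a\cdot\bar x(T)\le a\cdot x\le e\cdot x+2\kappa B .$$
So $\sum_ie_i(1-x_i)\le\sum_ie_i(1-\bar x_i(T))+2\kappa B$. If $e_i>0$ then $i\in T$, and given $i\in T$, the rest of $T$ is independent of $e_i$. Also $\mathbf E\sum_ie_i=U/\beta$. Taking expectations and multiplying by $\beta$ gives
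$$\sum_i\mathbf E[(\hat v_i-c_i)^+;\ i\in N,\ \text{not }E_i]\le\frac{4\kappa}{\beta}U+2\kappa\beta B.\tag{1}$$

*Excess of bidders who would win.* Let $g_i=\Pr[E_i]=\mathbf E[q_i(\tau_i);A_i]$. Since $g_i/\beta=\mathbf E[x_i;\,i\in G]$, we have $g\in2\kappa\beta K$. By Lemmas 1(i) and 2,
$$\sum_i\mathbf E[\rho_i(\tau_i);A_i]\le B+c\cdot g\le(1+2\kappa\beta)B.$$
The new capped bid is at most $\min\{v_i,\beta^6\max\{\tau_i,s_i\}\}$. By Lemmas 5 and 1(iv), the events $E_i$ therefore contribute at most $(3+6\ln\beta)(1+2\kappa\beta)B$ to the new excess.

Caps never rise, so (1) bounds the rest of the new excess. Using $U\le\beta^3B$ and $3+6\ln\beta\le\beta$, the total is at most $9\kappa\beta^2B\le(\beta/2)^3B$. This completes the induction, and the last round leaves $U\le Q^3B$.

*Load.* Outside $A_i$ we have $\tau_i\ge z_i$, so the cap does not change. By Lemma 1(iii), the load thus rises by at most $2\beta^{-3}g$. This vector lies in $4\kappa\beta^{-2}K\subseteq\frac1{16\beta}K$. Summing over the rounds and adding the initial load gives $\ell\in\frac1{8Q}K$. ∎

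## 4 The Lottery Auction

From now on, $N$ and $z$ are the output of the procedure. We set $\lambda=Q^5$, $a_i=\hat v_i\mathbf 1_{i\in N}$, $x=x^\lambda(a)$ and $W=a\cdot x$. The symbols $\tau_i,A_i,E_i$ refer to these weights.

**Definition 2.** The *lottery auction* draws a feasible set with marginals $x/\lambda\in K$. It serves those members that lie in $N$ and have $v_i\ge s_i$. The *cap auction* offers each $i\in N$ the price $z_i$, and serves a feasible set of accepting bidders with the largest total price.

The lottery's allocation rule is monotone, so it is truthful with Myerson's payments, collected upon service. The cap auction is truthful because it uses only the accept-or-reject decisions. Denote their expected revenues by $\mathrm{Lot}$ and $\mathrm{Cap}$.

**Theorem 6.** *For independent regular bidders in a downward-closed environment with correlation gap at most $\kappa$, learning the caps and then choosing between the lottery auction and the cap auction by a fair coin earns $\Omega(\kappa^{-5})\,\mathrm{OPT}$.*

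The key point is that, after capping, the welfare per copy of the supply is accounted for by revenue. Let $M=\sum_i\mathbf E[\rho_i(\tau_i);A_i]$.

**Lemma 7.** *$M\le2\lambda\,\mathrm{Lot}$, and $\ \mathbf EW/\lambda\le3B/Q^2+(6+8\ln Q)\,\mathrm{Lot}$.*

*Proof.* Put $p_i=\max\{\tau_i,s_i\}$. Averaged over $\zeta_i$, bidder $i$'s allocation rule is that of being offered the price $p_i$ with probability $\mathbf 1_{A_i}/\lambda$. Hence $\lambda\,\mathrm{Lot}=\sum_i\mathbf E[p_iq_i(p_i);A_i]$, which is at least $M/2$ by Lemmas 5 and 1(ii).

Next, $\mathbf EW=\sum_i\mathbf E[\hat v_i;E_i]$, and pointwise
$$\hat v_i\le(\hat v_i-c_i)^++\min\{v_i,Q^4p_i\}+c_i\mathbf 1[v_i\ge Q^4p_i].$$
The first term contributes at most $Q^3B$, by Theorem 3. The second contributes at most $(3+4\ln Q)M$, by Lemma 1(iv). By Lemma 1(iii), the third contributes at most $2Q^{-2}\sum_ic_i\Pr[E_i]$. This is at most $2Q^{-2}\lambda B$, because $(\Pr[E_i])_i\le\mathbf Ex\in\lambda K$. Dividing by $\lambda$ proves the lemma. ∎

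*Proof of Theorem 6.* For $i\in N$ we have
$$\phi_i\le\phi_i\mathbf 1[v_i\ge z_i]+\phi_ix_i+a_i(1-x_i).$$
For every feasible $S$, the vector $\frac\lambda{\lambda+1}\big(x+(1-x)\mathbf 1_S\big)$ lies in $P_\lambda$. The optimality of $x$ then gives $f(a(1-x))\le W/\lambda$. By thinning and subadditivity,
$$\tfrac12\mathrm{OPT}\le\mathbf Ef(\phi\mathbf 1_N)\le\mathbf E\sum_{i\in N}\rho_i(z_i)+M+\mathbf EW/\lambda.\tag{2}$$

Call $i\in N$ *typical* if $q_i(z_i)\le4Q\ell_i$. By Markov's inequality, $i$ is in $N$ and atypical with probability at most $1/(4Q)$. By Lemma 1(i), atypical bidders therefore contribute at most $B/(4Q)+c\cdot\ell\le B/Q$ to the sum in (2).

The acceptance probabilities of the typical bidders form a vector in $\frac12K$. In particular each is at most $1/2$, so $\rho_i(z_i)\le2z_iq_i(z_i)$. Applying the correlation gap conditionally on $N$ and the caps shows that typical bidders contribute at most $2\kappa\,\mathrm{Cap}$. With Lemma 7, inequality (2) becomes
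$$\tfrac12\mathrm{OPT}\le2B/Q+2\kappa\,\mathrm{Cap}+(2Q^5+6+8\ln Q)\,\mathrm{Lot}.$$
Since $2B/Q\le2^{-11}\,\mathrm{OPT}$ and $Q=O(\kappa)$, the theorem follows. ∎

## 5 The Screened Clock Auction

The loss in Theorem 6 comes from serving each bidder with probability at most $1/\lambda$. In this section we replace the cap auction by one that reduces the loss exponentially.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Every downward-closed environment with correlation gap at most $\kappa$ has a truthful auction that uses one sample per bidder and earns at least $\mathrm{OPT}/(C\log2\kappa)$ for all independent regular values that are atomless with finite means.*

**Corollary 9.** *Under the same assumptions, the guarantees of Theorems 6 and 8 hold up to constant factors with no samples, in either of two cases:*

*(a) the seller knows the median of each distribution;*

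*(b) the seller knows a partition of the bidders into classes of size at least two, each with a common distribution.*

The corollary is proved in Appendix C. The new auction begins by discarding bidders in a way that reveals only lower bounds on the values of the others.

**Definition 3.** The *screening vector* $w$ maximizes $\sum_iw_i-\lambda f(w)$ subject to $0\le w\le a$, with ties broken by least Euclidean norm. The *survivors* are $Z=\{i\in N:v_i>w_i\}$. Let $\theta_i$ be the value that $w_i$ takes when $a_i$ is replaced by $\infty$. It is finite because $\lambda>1$, and it depends only on $a_{-i}$.

**Lemma 10.**

*(i) $f(w)\le W/\lambda$, and the indicator vector of $\{i:w_i<a_i\}$ lies in $\lambda K$.*

*(ii) If the survivors change their bids, each staying above her $w_i$, then $w$ and $Z$ do not change.*

*(iii) $w_i=\min\{a_i,\theta_i\}$.*

*Proof.* The optimality conditions give $\xi\in K$ with $w\cdot\xi=f(w)$, such that $\lambda\xi_i\ge1$ if $w_i<a_i$, and $\lambda\xi_i\le1$ if $w_i>0$. The vector $x'=\min\{1,\lambda\xi\}$ lies in $P_\lambda$ and equals $1$ wherever $w_i<a_i$. Also $W\ge w\cdot x'=\lambda f(w)$. This proves (i).

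Now delete all upper bounds that are slack at $w$. This does not change the feasible region near $w$. By concavity $w$ remains a maximizer, and by convexity of the norm it remains the least-norm maximizer. So $w$ is still selected when the slack bounds are replaced by any other slack bounds, finite or infinite.

It follows that $w_i<a_i$ implies $w_i=\theta_i$, and that $a_i>\theta_i$ implies $w_i=\theta_i$. This is (iii). For (ii), a survivor with $w_i<a_i$ still has a slack bound after the change. A survivor with $w_i=a_i$ has $a_i=z_i$ both before and after it. ∎

Next we describe an abstract clock game. Fix a set $Y$ of bidders, weights $b_i>0$, and integers $J,d\ge1$. Bidder $i$'s *grid* is $\{b_i2^k:0\le k\le J\}$. An *instance* $D$ specifies independent pairs $(V_i,m_i)$, where $V_i$ lies on the grid and $m_i\in\{0,1\}$ is a mark. With $r_i(t)=t\Pr[V_i\ge t]$, we require
$$\mathbf E[V_im_i;\,V_i\ge t]\le r_i(t)\quad\text{at every grid point }t.\tag{3}$$
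Call $i$ *steep* if $r_i(t')>2r_i(t)$ for some grid points $t'>t\ge b_i2^d$. Define
$$\mathrm{Val}(D)=\mathbf Ef(Vm),\qquad\mathrm{Tot}(D)=\sum_i\max_tr_i(t),\qquad\mathrm{Stp}(D)=\sum_{i\text{ steep}}\max_tr_i(t).$$

A *clock policy* starts at the prices $b_i$ and takes at most $2d$ steps. In each step it may dismiss bidders and raise prices along the grids, and it observes which active bidders still have $V_i$ at or above their price. At the end it serves a feasible set of active bidders at their current prices. It knows $(Y,b,J,d)$ and the environment, but not $D$.

**Lemma 11.** *There is a randomized clock policy whose expected revenue on every instance $D$ is at least*
$$\frac1{8d}\Big(\mathrm{Val}(D)-2^{-d}\,\mathrm{Tot}(D)-2\,\mathrm{Stp}(D)\Big).$$

*Proof.* There are finitely many deterministic policies. By the minimax theorem, it suffices to achieve the bound on average when $D$ is drawn from a known, finitely supported prior.

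*Phases.* Consider the following phases $h=0,\dots,2d-1$. Let $\mathcal H$ be the history at the start of a phase, and let $t_i$ be the price of an active bidder. Given $D$ and $\mathcal H$, the active bidders are independent, each conditioned on $V_i\ge t_i$. Put $\gamma_i(t)=r_i(t)/r_i(t_i)$, which depends on $D$. Raise the price to the least $t_i'=2^kt_i$, $k\ge1$, such that
$$\mathbf E[\min\{\gamma_i(t_i'),2\}\mid\mathcal H]<1/2 .$$
Above the grid $\gamma_i$ is zero, and such a price means dismissal. By this choice,
$$\mathbf E[\min\{\gamma_i(t),1\}\mid\mathcal H]\ge1/4\quad\text{at all grid points }t\in[t_i,t'_i).\tag{4}$$
Let $X^h$ be the vector $Vm$ restricted to the bidders who leave in phase $h$.

*Each phase can be collected.* Stop at the start of phase $h$, and draw $D'$ from the posterior given $\mathcal H$. Let $\alpha_i(t)=\Pr_{D'}[V_i=t,\ m_i=1\mid V_i\ge t_i]$. Independently for each active $i$, offer each grid price $t\in[t_i,t_i')$ with probability $t\alpha_i(t)/t_i$, and otherwise dismiss her. These probabilities sum to at most one by (3). Serve the best feasible set of accepting bidders.

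Under the true $D$, price $t$ is offered and accepted with probability $\alpha_i(t)\gamma_i(t)$. So the vector of accepted prices stochastically dominates the following one: draw a copy $X'$ of $X^h$ under $(D',\mathcal H)$, and keep each nonzero coordinate independently with probability $\min\{\gamma_i(X_i'),1\}$. Given $\mathcal H$, the true instance is independent of $X'$, and $X'$ has the same law as $X^h$. By (4) and thinning, this policy earns at least $\frac14\mathbf Ef(X^h)$.

*Little remains after the last phase.* Let $\Phi_h$ be the expected total price of the active bidders after $h$ phases. As long as $i$ stays active, her price is a function of the other bidders' values. Given $D$, her contribution to any $\Phi_h$ is therefore at most $\max_tr_i(t)$. In particular, $\Phi_d\le\mathbf E\,\mathrm{Tot}$.

Given $D$ and $\mathcal H$, an active bidder contributes $t_i\gamma_i(t_i')$ to $\Phi_{h+1}$. If $h\ge d$ then $t_i\ge b_i2^d$, so $\gamma_i(t_i')\le2$ unless $i$ is steep. Hence $\Phi_{h+1}\le\Phi_h/2+\mathbf E\,\mathrm{Stp}$ for $h\ge d$, and
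$$\Phi_{2d}\le2^{-d}\,\mathbf E\,\mathrm{Tot}+2\,\mathbf E\,\mathrm{Stp}.$$

By subadditivity and (3), $\mathbf E\,\mathrm{Val}\le\sum_{h<2d}\mathbf Ef(X^h)+\Phi_{2d}$. Stopping at a uniformly random phase gives the bound. ∎

**Definition 4.** The *screened clock auction* computes the survivors and keeps $Y=\{i\in Z:v_i>s_i\}$. For $i\in Y$, let $p_i=\max\{w_i,s_i\}$, and let $b_i$ be $p_i$ rounded down to an integer power of two. Take $J=\lceil\log_24n\rceil$ and $d=14\log_2Q$. The auction runs the policy of Lemma 11 on the values
$$V_i=b_i2^{k_i},\qquad k_i=\min\{J,\lfloor\log_2(v_i/p_i)\rfloor\}.$$
A winner whose final price in the game is $b_i2^k$ pays $p_i2^k$.

The rounding ensures that only countably many games arise, so a policy can be fixed for each. To see that the auction is truthful, fix the coins, the samples and the other bids. By Lemma 10(ii), all bids with which $i$ stays to the end produce the same run. She therefore faces a take-it-or-leave-it price or no offer at all. Denote the expected revenue by $\mathrm{Clk}$.

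*Proof of Theorem 8.* Learn the caps, and then choose between the lottery auction and the screened clock auction by a fair coin.

*The induced instance.* By Lemma 10(iii), we may define
$$p_i=\max\{\min\{\theta_i,z_i\},s_i\}$$
for every $i\in N$. This number does not depend on $v_i$, and $i\in Y$ exactly when $v_i>p_i$.

Condition on the samples, the learning rounds, the sets $Z$ and $Y$, and the values outside $Z$. By Lemma 10(ii), these data determine $w$, and they restrict the values in $Y$ only through the inequalities $v_i>p_i$. Those values are therefore independent, each drawn from its distribution conditioned on exceeding $p_i$.

Call $i\in Y$ *tame* if $q_i(p_i)\le1/2$. For a tame bidder, Lemma 1(i) gives $\rho_i(t)\le2tq_i(t)$ for all $t\ge p_i$. For the analysis, mark only tame bidders. With $t=p_i2^{k_i}$, the marking probability is $\phi_i/(2t)$ if $k_i<J$, and $\rho_i(t)/(2tq_i(t))$ if $k_i=J$. Both numbers are at most one. For a tame bidder,
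$$\mathbf E[V_im_i;\,V_i\ge b_i2^k]=\frac{b_i}{p_i}\cdot\frac{\rho_i(p_i2^k)}{2q_i(p_i)}\le r_i(b_i2^k).$$
So (3) holds, and we obtain a random instance $D$.

*Its value.* For tame $i$ with $k_i<J$ we have $\phi_i\le4\,\mathbf E[V_im_i\mid v_i]$. By Jensen's inequality, these bidders contribute at most $4\,\mathrm{Val}(D)$ to the conditional expectation of $f(\phi\mathbf 1_{\rm tame})$.

A tame bidder has $k_i=J$ with probability at most $2^{1-J}\le1/(2n)$. When she does, she is the only such bidder with probability at least $1/2$. Hence
$$\sum_{i\text{ tame}}\mathbf E[\phi_i;\,k_i=J]\le4\sum_i\mathbf E[V_im_i;\,k_i=J]\le8\,\mathrm{Val}(D).$$
Removing the conditioning gives
$$\mathbf Ef(\phi\mathbf 1_{\rm tame})\le12\,\mathbf E\,\mathrm{Val}(D).\tag{5}$$

*Its error terms.* Let $A_i'=\{i\in N,\ z_i>\theta_i\}$ and
$$g_i=\mathbf E[q_i(\theta_i);A_i']=\Pr[w_i<a_i].$$
By Lemma 10(i), $g\in\lambda K$. On $A_i'$ we have $p_i=\max\{\theta_i,s_i\}$, and for any other $i\in N$ we have $p_i=z_i$. Since $\max_tr_i(t)\le\rho_i(p_i)/q_i(p_i)$, Lemma 1(i) gives
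$$\mathbf E\,\mathrm{Tot}(D)\le\mathbf E\sum_{i\in N}\rho_i(p_i)\le B+c\cdot(\ell+g)\le(\lambda+2)B.$$
As $2^d=Q^{14}$, it follows that $2^{-d}\,\mathbf E\,\mathrm{Tot}(D)\le B/Q$.

Exactly as in Lemma 5, the event $A_i'$ satisfies the hypothesis of Lemma 1 with $t=\theta_i$. By Lemma 1(iii), the vector $\ell'_i=\mathbf E[q_i(2^dp_i);\,i\in N]$ satisfies
$$\ell'\le\ell+2Q^{-7}g\in\tfrac1{4Q}K .$$
By Lemma 1(i), a bidder can be steep only if $q_i(2^dp_i)>1/2$. The probability that $i\in N$ and this holds is at most $2\ell_i'$. Using $\rho_i(p_i)\le\rho_i(c_i)+c_i$,
$$\mathbf E\,\mathrm{Stp}(D)\le\sum_i2\ell_i'\big(\rho_i(c_i)+c_i\big)\le B/Q .$$
Lemma 11 now gives
$$\mathbf E\,\mathrm{Val}(D)\le8d\,\mathrm{Clk}+3B/Q.\tag{6}$$

*Comparison with the optimum.* Let $L$ be the set of $i\in N$ with $q_i(v_i)<\frac14\le q_i(s_i)\le\frac12$. Conditioning on $q_i(v_i)<\frac14$ stochastically increases $\phi_i$. By thinning,
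$$\mathbf Ef(\phi\mathbf 1_L)\ge\tfrac14\cdot\tfrac14\cdot\tfrac12\,\mathrm{OPT}.$$
A member of $L$ either fails to survive, in which case $\phi_i\le v_i=w_i$, or is a tame member of $Y$. Combining Lemmas 10(i) and 7 with (5) and (6),
$$\frac{\mathrm{OPT}}{32}\le\mathbf Ef(w)+\mathbf Ef(\phi\mathbf 1_{\rm tame})\le(6+8\ln Q)\,\mathrm{Lot}+96d\,\mathrm{Clk}+\frac{37B}{Q}.$$
The last term is at most $\mathrm{OPT}/64$, and both coefficients are $O(\log2\kappa)$. ∎

## A Missing Proofs from Section 2

*Proof of Lemma 1.* Concavity of $R$ rules out gaps in the support, so $tq(t)=R(q(t))$ whenever $q(t)<1$.

(i) For $u'\le u$, concavity and $R(1)\ge0$ give $R(u)\ge(1-u)R(u')$. Taking $u=q(t)$ proves the first inequality, which is trivial if $q(t)=1$. The second follows from $\phi\le\phi\mathbf 1[v\ge c]+c$.

Now let $\alpha=\Pr[A]\ge q(t)$. Up to a null set, $A=\{q(s)\le\alpha\}$.

(ii) The left side equals $\int_0^\alpha R(\min\{u,q(t)\})\,du$. If $R$ is nondecreasing on $[0,q(t)]$, the integrand is concave. Otherwise $R$ peaks before $q(t)$, and the integrand is at least $R(u)$. In both cases it dominates a nonnegative concave function on $[0,\alpha]$ with maximum $\rho(t)$. Such a function has integral at least $\alpha\rho(t)/2$.

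(iii) If $q(s)\le1-\Lambda^{-1/2}$, then (i) gives $\Lambda p\,q(\Lambda p)\le\rho(p)\le\Lambda^{1/2}p\,q(p)$, so $q(\Lambda p)\le\Lambda^{-1/2}q(t)$. The opposite case has probability at most $\Lambda^{-1/2}$ given $A$, and there $q(\Lambda p)\le q(t)$.

(iv) Given $s$, the expectation of $\min\{v,\Lambda p\}\mathbf 1[v\ge t]$ is
$$tq(t)+\int_t^pq(r)\,dr+\int_p^{\Lambda p}q(r)\,dr .$$
Since $q(r)\le\rho(t)/r$ for $r\ge t$, the first and last terms sum to at most $(1+\ln\Lambda)\rho(t)$. The middle term has expectation
$$\int_t^\infty q(r)^2\,dr\le\int_0^\infty\min\{q(t),\rho(t)/r\}^2\,dr=2q(t)\rho(t)\le2\alpha\rho(t).\qquad∎$$

*Proof of Lemma 2.* The function $f(c)-\sum_i\mathbf E\min\{v_i,c_i\}$ is convex on $\mathbb R^n_+$ and tends to infinity with $\|c\|$. Let $c$ minimize it, and put $y_i=q_i(c_i)$. The optimality conditions give $\xi\in K$ with $c\cdot\xi=f(c)$ and $\xi\ge y$, with equality wherever $c_i>0$. Hence $y\in K$ and $f(c)=c\cdot y\le\sum_i\rho_i(c_i)$.

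Let $S=\{i:v_i\ge c_i\}$ and $w_i=\mathbf E[\phi_i\mid v_i\ge c_i]$, with $w_i=0$ if $y_i=0$. Then $w\mathbf 1_S\le\mathbf E[\phi\mid S]$. The correlation gap and Jensen's inequality give
$$\sum_i\rho_i(c_i)=w\cdot y\le\kappa\,\mathbf Ef(w\mathbf 1_S)\le\kappa\,\mathbf Ef(\phi)=B.\qquad∎$$

## B Missing Proof from Section 3

*Proof of Lemma 4.* Let $S=S(y)$, and consider all maps $\pi$ that send $S$ to a point of $K$ supported on $S$. Their means $\mathbf E\pi(S)$ form a compact, convex, downward-closed set, whose support function at $w\ge0$ is $\mathbf Ef(w\mathbf 1_S)\ge w\cdot y/\kappa$. By separation, this set contains $y/\kappa$. So some $\pi$ has $\mathbf E[\pi_i(S)\mid i\in S]=1/\kappa$ whenever $y_i>0$.

Obtain $T$ by keeping each member of $S$ independently with probability $\delta$, and let $\xi(T)=\mathbf E[\pi(S)\mid T]\in K$. Given $i\in T$, we have $\xi_i=\mathbf E[h\mid T\setminus\{i\}]$, where $h=\pi_i(S\cup\{i\})$. The variable $h$ lies in $[0,1]$ and has mean $1/\kappa$, so its variance is at most $1/\kappa$.

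For $j\ne i$ with $0<y_j<1$, let $\chi_j$ and $\chi_j'$ be the standardized indicators of $j\in S$ and $j\in T$. Then $\mathbf E[\chi_j\mid T]=\sigma_j\chi_j'$, where
$$\sigma_j^2=\frac{\delta(1-y_j)}{1-\delta y_j}\le\delta .$$
Expand $h$ in the orthonormal basis of products of the $\chi_j$. Conditioning on $T$ sends each nonempty product to the corresponding product of the $\chi_j'$, multiplied by a factor whose square is at most $\delta$. Hence $\operatorname{Var}(\xi_i\mid i\in T)\le\delta/\kappa$. Chebyshev's inequality gives
$$\Pr[\xi_i<1/(2\kappa)\mid i\in T]\le4\kappa\delta .$$
Take $\bar x(T)=\min\{1,2\kappa\,\xi(T)\}$. ∎

## C Missing Proof from Section 5

*Proof of Corollary 9.* (a) Use the median in place of $s_i$. The law of the samples entered the proofs only through Lemma 1(ii)–(iv) and through the event $\frac14\le q_i(s_i)\le\frac12$, which is now certain. In Lemma 1, the event $A$ is now either empty or certain, and $q(p)\le1/2$.

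- Part (ii) follows from (i) if $t\ge s$. If $t<s$, it follows from $R(1/2)\ge\frac12\max R$.
- Part (iii) holds because (i) gives $q(\Lambda p)\le2q(p)/\Lambda$.
- For part (iv), the middle integral vanishes unless $t<s$, and then it is at most $s\le2\rho(t)$.

(b) Split each class into groups of two or three. From each group, choose a uniformly random participant, and use the bid of another member as her sample. Only participants may be served. Restricting the environment to the participants does not increase its correlation gap. Each bidder participates with probability at least $1/3$, so by thinning the expected optimal revenue among the participants is at least $\mathrm{OPT}/3$. Now apply Theorem 6 or Theorem 8. ∎
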